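# Almost Global Attitude Synchronization on the Sphere with Two Bounded Torques over Connected Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the alignment of one body-fixed axis per agent in a network of torque-controlled rigid bodies without a common orientation frame. Pereira and Dimarogonas obtained almost global synchronization on tree graphs, using unbounded control laws, and local synchronization on other connected graphs. We obtain it on *every* static, connected, undirected graph, for a class of analytic distance functions that includes the squared chordal distance. From almost all initial conditions, the axes converge exponentially to a common constant direction. The control laws are static, can meet any torque bound, and need only the two torques orthogonal to the synchronized axis, whether or not that axis is principal. An agent with two torques must know a bound on its own inertia if its axis is principal. Otherwise, it must know its own inertia matrix, and it ends up spinning at a prescribed, arbitrarily small, nonzero rate. For principal axes, the damping gain must exceed half the spin rate times the difference of the transverse moments of inertia. We show that the constant one half cannot be lowered, even for two agents.

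## I. Introduction

Many tasks for a group of rigid bodies, such as pointing the instruments of several satellites, require agreement on only one direction per body. This is known as incomplete attitude synchronization, or synchronization on the sphere. Since rotation about that direction is irrelevant to the task, one would like to avoid actuating it.

In [1], Pereira and Dimarogonas propose torque controllers built from distance functions on the sphere. They prove local synchronization for connected graphs, and almost global synchronization for trees when the distance functions blow up at diametrically opposed vectors. Two torques suffice for an agent whose axis is principal. The existence of a constant limit direction and exponential convergence are left open at the torque level. In [2], switching graphs are treated for kinematic agents with restricted initial conditions.

In [3], Markdahl, Thunberg and Gonçalves prove almost global consensus on all connected undirected graphs for *kinematic* agents that follow a gradient flow. Another proof is given in [4]. In [5], a discrete-time counterpart is shown to fail on directed graphs. At the torque level, the almost global results for complete synchronization in [6], [7] assume trees and full actuation. For a single body with two torques, spin-axis stabilization is studied in [8], and a top with known imbalance is stabilized in [9].

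For fully damped mechanical systems, it is classical that the limit behavior of a gradient flow carries over to the dynamics [10]. With two torques this principle fails. The spin is undamped, the limit motions need not be equilibria, and an asymmetric body exchanges energy between spin and pointing. We show that this exchange can make the *maximum* of the distance function attractive.

Our main result, Theorem 8, gives almost global synchronization on every static connected undirected graph, for arbitrary inertias and axes, with two or three torques per agent. Convergence is exponential, to a constant direction, and the torque bound can be arbitrarily small. The distance functions are those of [3], and agents with two torques use the knowledge of their own inertia described in the abstract. The theorem covers the unmodified laws of [1], with these distance functions, when every underactuated agent is axisymmetric about its axis. For asymmetric bodies, Theorem 5 shows that those laws can fail and that the constant in our damping condition is optimal.

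The saddle property of the distance functions is taken from [3]. We also use three established techniques: energy shaping [11], Łojasiewicz arguments for second-order systems [12], and indefinite quadratic forms evaluated on pairs of trajectories [13].

Section III states the problem. Section IV presents the controllers and proves that the axes always converge. Section V gives the counterexample on a tree, and Section VI proves the main theorem. Two technical proofs are in the appendices.

## II. Notation

The unit sphere in $\mathbb R^3$ is $\mathcal S^2$. We write $S(a)b=a\times b$ and, for $a\in\mathcal S^2$, $\Pi(a)=I-aa^T$. A vector without an agent index stacks the vectors of all agents, unless stated otherwise. Gradients and Hessians on $(\mathcal S^2)^N$ are Riemannian, and *null* means of zero Riemannian volume. The letters $c$ and $C$ denote positive constants that may change from line to line. When a trajectory is said to converge exponentially, the rate and the prefactor may depend on the trajectory.

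## III. Problem Statement

The agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a static, connected, undirected graph with edge set $\mathcal E$ and neighbor sets $\mathcal N_i$. Agent $i$ has attitude $R_i\in SO(3)$, body angular velocity $\omega_i$, inertia $J_i=J_i^T>0$ and torque $T_i$, with

$$\dot R_i=R_iS(\omega_i),\qquad J_i\dot\omega_i=J_i\omega_i\times\omega_i+T_i. \tag{1}$$

The state is $x=(R,\omega)\in SO(3)^N\times\mathbb R^{3N}$. Each agent has a body-fixed axis $a_i\in\mathcal S^2$, with inertial direction $n_i=R_ia_i$. The configuration $n$ is *synchronized* if $n_1=\dots=n_N$.

The agents are partitioned into three sets, any of which may be empty:

- $\mathcal L$: the torque is unconstrained.
- $\mathcal P$: the torque must satisfy $a_i^TT_i=0$, and $a_i$ is an eigenvector of $J_i$.
- $\mathcal Q$: the torque must satisfy $a_i^TT_i=0$, and $a_i$ is not an eigenvector of $J_i$.

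The setting of [1] is $\mathcal Q=\emptyset$.

**Problem 1.** Given $\tau>0$, find continuous laws $T_i$, depending only on $\omega_i$ and $(R_i^Tn_j)_{j\in\mathcal N_i}$, that respect the constraints above, satisfy $\|T_i\|\le\tau$, and make all $n_i$ converge to a common constant vector from almost every initial state.

## IV. Proposed Solution

### A. Preliminaries

Consider one agent and omit its index. Define

$$m=a^TJa,\quad b=a\times Ja,\quad p=\frac{a^TJ\omega}{m},\quad w=\Pi(a)\omega .$$

We call $p$ the *spin*. The pair $(p,w)$ is a linear coordinate system for $\omega$, and $w=0$ if and only if $\omega=pa$. The axis is principal if and only if $b=0$. The kinetic energy splits as

$$K=\tfrac12\omega^TJ\omega=\tfrac12mp^2+E,\qquad E=\tfrac12w^T\Big(J-\frac{Jaa^TJ}{m}\Big)w,$$

and $E$ is positive definite in $w\perp a$ by the Cauchy–Schwarz inequality. If $a^TT=0$, then (1) gives

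$$\dot K=w^TT,\qquad m\dot p=w^T(a\times J\omega). \tag{2}$$

For a principal axis, let $\Delta\ge0$ be the difference between the two eigenvalues of $J$ on $a^\perp$. Then $p=a^T\omega$ and $a\times J\omega=a\times Jw$. Expanding $w$ in an eigenbasis gives

$$|m\dot p|\le\tfrac12\Delta\|w\|^2. \tag{3}$$

We also use the Łojasiewicz gradient inequality [14]. If $D$ is real analytic and $n^\star$ is a critical point, there are $\vartheta\in[\frac12,1)$ and $C$ such that

$$|D(n)-D(n^\star)|\le C\|\operatorname{grad}D(n)\|^{1/\vartheta} \tag{4}$$

near $n^\star$. By a finite covering, one pair $(\vartheta,C)$ serves near any compact set of critical points on which $D$ is constant.

### B. Distance in $\mathcal S^2$

**Definition 1.** A function $f$ belongs to $\mathcal F$ if it is real analytic on a neighborhood of $[0,2]$, $f(0)=0$, $f'>0$ on $[0,2]$, and $f'(s)>(2-s)f''(s)$ on $(0,2]$.

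The last inequality is the condition of [3, Algorithm 8] on $\mathcal S^2$. The class contains $f(s)=\kappa s$ for every $\kappa>0$. Assign $f_{ij}=f_{ji}\in\mathcal F$ to each edge, let $s_{ij}=1-n_i^Tn_j$, and define

$$D(n)=\sum_{\{i,j\}\in\mathcal E}f_{ij}(s_{ij}),\qquad e_i=-\sum_{j\in\mathcal N_i}f_{ij}'(s_{ij})\,a_i\times R_i^Tn_j .$$

The function $D\ge0$ vanishes exactly at synchronized configurations. Since $R_ie_i=n_i\times\operatorname{grad}_iD$,

$$e_i\perp a_i,\qquad \|e\|=\|\operatorname{grad}D\|,\qquad \dot D=\sum_i w_i^Te_i. \tag{5}$$

The next result is due to [3]. We include a short proof.

**Proposition 1.** At each non-synchronized critical point, the Hessian of $D$ has a negative eigenvalue. Near the synchronized configurations, $D\le C\|e\|^2$.

*Proof.* For a unit vector $\nu$, move all points according to $\dot n_i=\Pi(n_i)\nu$. Then $s=s_{ij}$ satisfies

$$\dot s=-s\,\nu^T(n_i+n_j),\qquad \ddot s=s\big(\nu^T(n_i+n_j)\big)^2-s\big(2-(\nu^Tn_i)^2-(\nu^Tn_j)^2\big).$$

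Summing over an orthonormal basis of vectors $\nu$ gives $\sum\dot s^2=2s^2(2-s)$ and $\sum\ddot s=-2s^2$. Hence

$$\sum_\nu\ddot D=-2\sum_{\{i,j\}\in\mathcal E}s_{ij}^2\big(f_{ij}'(s_{ij})-(2-s_{ij})f_{ij}''(s_{ij})\big),$$

which is negative unless $n$ is synchronized. At a critical point, each $\ddot D$ is a value of the Hessian form. This proves the first claim.

At a synchronized point, the Hessian form is $\sum f_{ij}'(0)\|\xi_i-\xi_j\|^2$. By connectivity, its kernel is the tangent space of the synchronized manifold. Near that manifold, both $D$ and $\|\operatorname{grad}D\|^2$ are therefore comparable to the squared distance from it. ∎

### C. Solution to Problem 1

Let $v_i=\omega_i$ for $i\in\mathcal L$, and $v_i=w_i$ otherwise. A *damping gain* is a continuous function $k_i:\mathbb R^3\to(0,\infty)$ such that $\omega_i\mapsto k_i(\omega_i)v_i$ is $\mathcal C^1$. Agents in $\mathcal L\cup\mathcal P$ apply

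$$T_i=-k_i(\omega_i)v_i-e_i. \tag{6}$$

With $k_i=\sigma(\|v_i\|)$, for a positive $\mathcal C^1$ function $\sigma$, these are the full and constrained laws of [1], with the sign of $e_i$ fixed by (5). Except in Section V, we require

$$k_i(pa_i)>\tfrac12\Delta_i|p|\qquad\text{for all }p\in\mathbb R,\ i\in\mathcal P. \tag{7}$$

This restricts the gain only at $w_i=0$, so it is compatible with saturation.

An agent $i\in\mathcal Q$ selects any $\bar p_i>0$, sets $\bar K_i=\frac12m_i\bar p_i^2$, and applies

$$T_i=\frac{-k_i(\omega_i)w_i-e_i+\zeta_ip_i\,a_i\times J_i\omega_i}{\mu_i},\qquad \zeta_i=\frac{4\bar K_i}{\bar K_i+K_i},\quad \mu_i=1+\frac{2\bar K_im_ip_i^2}{(\bar K_i+K_i)^2}. \tag{8}$$

For $i\notin\mathcal L$, all these torques are orthogonal to $a_i$. The closed-loop vector field is $\mathcal C^1$.

Put $\mu_i=1$ and $g_i=0$ for $i\notin\mathcal Q$. For $i\in\mathcal Q$, put

$$g_i(p)=p^2\Big(1-\frac{4\bar p_i^4}{(\bar p_i^2+p^2)^2}\Big).$$

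This is the value of $(\mu_i-\zeta_i)p^2$ at $\omega_i=pa_i$. It has a double zero at $0$, simple zeros at $\pm\bar p_i$, and no other real zeros. On bounded sets of states, the closed loop satisfies

$$\begin{aligned}
J_i\dot\omega_i&=-\mu_i^{-1}\big(e_i+g_i(p_i)b_i\big)+O(\|v\|),\\
\dot e_i&=-\omega_i\times e_i+O(\|v\|),\\
\dot n_i&=O(\|v\|),\qquad \dot p_j=O(\|v\|)\quad(j\notin\mathcal L).
\end{aligned} \tag{9}$$

The first line follows by evaluating (1) at $v_i=0$. The second holds because $R_ie_i$ is a smooth function of $n$. The third follows from $\dot n_i=R_i(w_i\times a_i)$ and (2).

### D. Lyapunov Function

For $i\in\mathcal Q$, replace the kinetic energy by

$$U_i=K_i+\bar K_i-\tfrac12m_ip_i^2\zeta_i=\frac{(K_i-\bar K_i)^2}{K_i+\bar K_i}+\zeta_iE_i. \tag{10}$$

This function is nonnegative, and it vanishes exactly at $\omega_i=\pm\bar p_ia_i$. Since $\mu_i=1-\frac12m_ip_i^2\,d\zeta_i/dK_i$, equations (2) and (8) give

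$$\dot U_i=\mu_iw_i^TT_i-\zeta_ip_iw_i^T(a_i\times J_i\omega_i)=-k_i\|w_i\|^2-w_i^Te_i.$$

Together with (5) and (6), this yields

$$V:=D+\sum_{\mathcal L\cup\mathcal P}K_i+\sum_{\mathcal Q}U_i,\qquad \dot V=-\sum_{\mathcal N}k_i\|v_i\|^2. \tag{11}$$

**Proposition 2.** Every closed-loop trajectory is bounded for $t\ge0$ and approaches

$$\mathcal Z=\{x:\ v=0,\ e=0,\ p_i\in\{0,\pm\bar p_i\}\text{ for all }i\in\mathcal Q\}.$$

The set $\mathcal Z$ is invariant, and $(n,\omega)$ is constant along trajectories in it.

*Proof.* Since $U_i\ge K_i-3\bar K_i$, the sublevel sets of $V$ are compact. By LaSalle's principle, it suffices to consider a trajectory with $v\equiv0$. By (9), $\omega$ is then constant and $e_i=-g_i(p_i)b_i$. Thus $e_i=0$ if $i\notin\mathcal Q$ or $p_i=0$.

In the remaining case, $e_i$ is constant, so $0=\dot e_i=-p_ia_i\times e_i$. As $e_i\perp a_i$, we get $e_i=0$, and then $g_i(p_i)=0$ because $b_i\ne0$. The last statement follows from (9). ∎

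The function $V$ includes the spin energy of the agents in $\mathcal P$, whose limit is unknown. Removing it gives

$$W=D+\sum_{\mathcal L}K_i+\sum_{\mathcal P}E_i+\sum_{\mathcal Q}U_i\ \ge0 .$$

By (3) and (11),

$$\dot W\le-\sum_{\mathcal L\cup\mathcal Q}k_i\|v_i\|^2-\sum_{\mathcal P}\big(k_i-\tfrac12\Delta_i|p_i|\big)\|v_i\|^2 .$$

Condition (7) therefore implies that, on each bounded set of states,

$$\dot W\le-c\|v\|^2\quad\text{whenever }\|v\|\text{ is sufficiently small}. \tag{12}$$

### E. Convergence to Constant Unit Vectors

Proposition 2 does not exclude a drift along a continuum of critical points. To exclude it, we show that the dissipation over a unit time interval controls the gradient.

Fix $p_i^\star\in\{0,\pm\bar p_i\}$ for each $i\in\mathcal Q$. Let $\mathcal Q_0$ contain the indices with $p_i^\star=0$, let $\mathcal Q_1=\mathcal Q\setminus\mathcal Q_0$, and define

$$q=(p_i-p_i^\star)_{i\in\mathcal Q_1},\qquad y=(v,e,q),\qquad h=\sum_{\mathcal Q_0}p_i^2 .$$

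**Proposition 3.** Let $\mathcal K\subset\mathcal Z$ be a compact set on which $p_i=p_i^\star$ for all $i\in\mathcal Q$. There is $C$ such that all trajectories starting sufficiently near $\mathcal K$ satisfy

$$\max_{[0,1]}\,(\|y\|+h)\le C\big(\|y(0)\|+h(0)\big), \tag{13}$$

$$\|y(0)\|\le C\big(\|v\|_{L^2(0,1)}+h(0)\big). \tag{14}$$

The proof is in Appendix A.

**Proposition 4.** Under (7), $n(t)$ and $\omega(t)$ converge along every closed-loop trajectory. If the limit of $n(t)$ is synchronized, both converge exponentially.

*Proof.* The positive limit set $\mathcal K\subset\mathcal Z$ is compact and connected. Hence each $p_i$, $i\in\mathcal Q$, has a constant value $p_i^\star$ on it, and $y,h\to0$. All estimates below are for large $t$.

By (12), $W$ decreases to a limit $W_\infty$. Every term of $W$ other than $D$ converges, so $D$ has a limit $D_\infty$. By (10), $U_i\le C\|y\|^2$ for $i\in\mathcal Q_1$. For $i\in\mathcal Q_0$ we have $\zeta_i\to4$, and so

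$$U_i-\bar K_i=E_i+\tfrac12m_ip_i^2(1-\zeta_i)\le E_i-\tfrac12m_ip_i^2 .$$

With $G=W-W_\infty\ge0$, these bounds and (4) give

$$G+ch\le |D-D_\infty|+C\|y\|^2\le C\|y\|^{1/\vartheta}. \tag{15}$$

Since $1/\vartheta>1$, the term $h$ in (14) can be absorbed into the left side. Writing $d(t)=(G(t)-G(t+1))^{1/2}$ and using (12), we obtain

$$G(t)^\vartheta\le C\|y(t)\|,\qquad \|y(t)\|\le C\|v\|_{L^2(t,t+1)}\le C\,d(t). \tag{16}$$

If $G(t)>0$, concavity gives

$$G(t)^{1-\vartheta}-G(t+1)^{1-\vartheta}\ge(1-\vartheta)G(t)^{-\vartheta}d(t)^2\ge c\,d(t).$$

If $G(t)=0$, then $d(t)=0$. Summing over large integers $t$ shows that $\sum d(t)<\infty$, and hence $\int_0^\infty\|v\|\,dt<\infty$. By (9), $n$ and the spins $p_i$, $i\notin\mathcal L$, converge. Since $v\to0$, so does $\omega$.

If the limit is synchronized, Proposition 1 allows $\vartheta=\frac12$. Then (16) gives $G(t+1)\le(1-c)G(t)$ and $\|y\|^2\le CG$. Thus $v$ decays exponentially, and integrating the last line of (9) completes the proof. ∎

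The negative coefficient of $p_i^2$ in $U_i-\bar K_i$ is what makes (15) hold. This is why (8) makes zero spin a local maximum of $U_i$ along $w_i=0$.

## V. Tree Graphs

In this section, (7) is not assumed. Almost global synchronization can then fail on the smallest tree.

**Theorem 5.** Let $\mathcal N=\mathcal P=\{1,2\}$, with control law (6), $f_{12}\in\mathcal F$ and $\kappa=f_{12}'(2)$. Let $J_1=\operatorname{diag}(A,B,A+B)$ with $A>B>0$, let $a_1=(0,0,1)$ and $J_2=I$, and let $k_2$ depend only on $\|w_2\|$. Suppose that, for some $\Omega$, the number $k=k_1(\Omega a_1)$ satisfies

$$\frac{2k^2(A+B)}{(A-B)^2}<\kappa<B\Omega^2. \tag{17}$$

Then $n_1^Tn_2\to-1$ for a nonempty open set of initial states.

*Proof.* Put $\gamma=-R_1^Tn_2$ and $\eta=R_1^TR_2w_2\perp\gamma$. Then $e_1=f_{12}'(1+\gamma_3)\,a_1\times\gamma$ and $R_2e_2=-R_1e_1$. The spin $p_2$ is constant, and we obtain the closed system

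$$\begin{aligned}
\dot\gamma&=\gamma\times\omega_1+\eta\times\gamma,\\
J_1\dot\omega_1&=J_1\omega_1\times\omega_1-k_1w_1-e_1,\\
\dot\eta&=-(\omega_1+p_2\gamma)\times\eta-k_2\eta+e_1 .
\end{aligned}$$

Write $w_1=(\alpha_1,\alpha_2,0)$. Near $\gamma=a_1$, coordinates are given by $p_1$, $p_2$ and $X=(\gamma_1,\gamma_2,\alpha_1,\alpha_2,\eta_1,\eta_2)$. All points with $X=0$ are equilibria. At $p_1=\Omega$, the linearization in $X$ is

$$\begin{aligned}
\dot\gamma_1&=\Omega\gamma_2-\alpha_2+\eta_2,& A\dot\alpha_1&=-A\Omega\alpha_2-k\alpha_1+\kappa\gamma_2,&\dot\eta_1&=\ell\eta_2-k_0\eta_1-\kappa\gamma_2,\\
\dot\gamma_2&=-\Omega\gamma_1+\alpha_1-\eta_1,& B\dot\alpha_2&=B\Omega\alpha_1-k\alpha_2-\kappa\gamma_1,&\dot\eta_2&=-\ell\eta_1-k_0\eta_2+\kappa\gamma_1,
\end{aligned}$$

where $\ell=\Omega+p_2$ and $k_0=k_2(0)$.

Consider first the $(\gamma,\alpha)$ block. Eliminating $\alpha$ shows that its characteristic polynomial, multiplied by $AB$, is

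$$\chi(s)=(As^2+ks+A\Omega^2-\kappa)(Bs^2+ks+B\Omega^2-\kappa)+k^2\Omega^2=\sum_{j=0}^4\chi_js^j .$$

All coefficients are positive by (17). The remaining Routh–Hurwitz condition, $\chi_1\chi_2\chi_3>\chi_4\chi_1^2+\chi_0\chi_3^2$, is equivalent to $\chi(\mathrm i\nu)<0$ for $\nu^2=\chi_1/\chi_3=\Omega^2-2\kappa/(A+B)$. At $s=\mathrm i\nu$, the two factors equal $\pm\kappa\frac{A-B}{A+B}+\mathrm ik\nu$. Therefore

$$\chi(\mathrm i\nu)=\frac{2\kappa k^2}{A+B}-\frac{\kappa^2(A-B)^2}{(A+B)^2}<0,$$

again by (17), and this block is Hurwitz.

On $\operatorname{Re}s\ge0$, its resolvent has norm at most $C/(1+|s|)$. The resolvent of the $\eta$ block has norm at most $1/\max(k_0,|\ell|-|s|)$. Considering $|s|\le|\ell|/2$ and $|s|>|\ell|/2$ separately shows that the product of these norms is at most $C/|\ell|$. The coupling matrices do not depend on $\ell$. By a Schur complement, the full $6\times6$ matrix $\mathsf A$ is thus Hurwitz for some large value $p_2=p_2^0$.

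The vector field is $\mathcal C^1$ and vanishes on $X=0$. Hence $\dot X=\mathsf AX+o(\|X\|)$ as $(X,p_1,p_2)\to(0,\Omega,p_2^0)$. A quadratic Lyapunov function for $\mathsf A$ gives $\|X(t)\|\le Ce^{-ct}\|X(0)\|$ while the state stays in a small neighborhood of this point. Since $\dot p_1=O(\|X\|^2)$ and $\dot p_2=0$, a trajectory that starts close enough never leaves that neighborhood. Consequently $\gamma\to a_1$. ∎

**Corollary 6.** Fix $f_{12}\in\mathcal F$.

i) For any gains $k_1,k_2$ chosen independently of the inertias, with $k_2$ a function of $\|w_2\|$, there are two bodies for which (6) is not almost globally synchronizing. This includes the constrained law of [1].

ii) Almost global synchronization can fail if $\frac12$ in (7) is replaced by any $\theta\in(0,\frac12)$.

*Proof.* For i), take $\Omega=1$ and $A=2B$. Then (17) reads $6k^2/B<\kappa<B$, which holds for large $B$.

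For ii), take $A/B$ so close to $1$ that $2\theta^2(A+B)<B$. Choose $\Omega$ with $2\theta^2(A+B)\Omega^2<\kappa<B\Omega^2$. The gains $k_1=\theta(A-B)\sqrt{p_1^2+\epsilon^2}$ and $k_2=1$ satisfy the weakened condition, and (17) holds for small $\epsilon>0$. ∎

Body 1 is a flat plate, but this is not essential: $\mathsf A$ remains Hurwitz when the third moment is slightly smaller than $A+B$. There is no conflict with the almost global tree theorem of [1], whose distance functions are unbounded.

## VI. Arbitrary Connected Graphs

We now assume (7) again. The undesired limit motions lie on invariant tori, and the linearization along them is in general time-varying. We therefore compare pairs of trajectories instead of computing eigenvalues.

Fix $x^\star\in\mathcal Z$, with values $(n^\star,\omega^\star)$, spins $p^\star$, and the corresponding sets $\mathcal Q_0,\mathcal Q_1$. Let $\xi$ be normal coordinates for $n$ about $n^\star$. Choose smooth rotations $\hat R_i(\xi_i)$ with $\hat R_ia_i=n_i$, and write

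$$R_i=\hat R_i(\xi_i)\exp(\varphi_iS(a_i)),\qquad\varphi\in\mathbb R^N .$$

Let $H$ be the Hessian of $D$ at $n^\star$, and let $P$ be the orthogonal projector onto its range. Set

$$z=(P\xi,v,q),\qquad u=\big((I-P)\xi,\ (p_i-p_i^\star)_{i\in\mathcal P\cup\mathcal Q_0}\big),\qquad r=(z,u).$$

The vector $r$ is a linear coordinate system for $(\xi,\omega-\omega^\star)$. The variables $(\varphi,r)$ cover a neighborhood of the torus $\{n=n^\star,\ \omega=\omega^\star\}$. Let $\Phi$ be the time-one map in these variables, without reducing $\varphi$ modulo $2\pi$. Finally, define the quadratic form

$$F(z)=\tfrac12\xi^TH\xi+\sum_{\mathcal L}K_i+\sum_{\mathcal P\cup\mathcal Q_0}E_i+\sum_{\mathcal Q_1}(2E_i+m_iq_i^2).$$

**Proposition 7.** For every $\lambda>1$ sufficiently close to $1$, there are $\epsilon_1,\epsilon_2,\rho>0$ such that the quadratic form

$$Q(\delta)=F(\delta z)+\epsilon_1\|\delta u\|^2+\epsilon_2\|\delta\varphi\|^2,\qquad\delta=(\delta\varphi,\delta z,\delta u),$$

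satisfies

$$Q\big(\Phi(x)-\Phi(\tilde x)\big)\le\lambda\,Q(x-\tilde x) \tag{18}$$

for all $x=(\varphi,r)$ and $\tilde x=(\tilde\varphi,\tilde r)$ with $\|r\|,\|\tilde r\|\le\rho$.

The proof is in Appendix B. We can now state the main result.

**Theorem 8.** Consider a static, connected, undirected graph, arbitrary inertias and axes, distance functions $f_{ij}\in\mathcal F$, and the control laws (6) and (8), with gains satisfying (7).

i) Along every trajectory, $\omega(t)$ converges and $n(t)$ converges to a critical point of $D$.

ii) There is an open set of initial states, with null complement, from which

$$n_i(t)\to\nu,\qquad\omega_i(t)\to p_i^\infty a_i\qquad\text{exponentially, for all }i\in\mathcal N .$$

Here $\nu\in\mathcal S^2$ and $p_i^\infty\in\mathbb R$ are constants that depend on the initial state, with $p_i^\infty=0$ for $i\in\mathcal L$ and $|p_i^\infty|=\bar p_i$ for $i\in\mathcal Q$.

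iii) The set $\mathcal A=\{W=0\}$ of these limit motions is stable in the following sense. For every $V_0>0$ and all sufficiently small $\epsilon>0$, the set $\{V\le V_0,\ W\le\epsilon\}$ is forward invariant, and all trajectories in it approach $\mathcal A$.

*Proof.* Part i) follows from Propositions 2 and 4. A trajectory that does not approach $\mathcal A$ has either a non-synchronized limit, or a synchronized limit with $\mathcal Q_0\ne\emptyset$. We show that each case occurs only for a null set of initial states.

For $x^\star\in\mathcal Z$ and $\rho$ as in Proposition 7, let $\Sigma$ be the closed set of points $(\varphi,r)$ whose iterates under $\Phi$, including the initial point, all satisfy $\|r\|\le\rho$.

*Step 1: non-synchronized limits.* Suppose that $n^\star$ is not synchronized. By Proposition 1, $H$ has an eigenvector $\xi_-$ with a negative eigenvalue. If two distinct points of $\Sigma$ differed only by a multiple of $\xi_-$, their difference would have $Q<0$. By (18), the values of $Q$ on the differences of their iterates would tend to $-\infty$. This is impossible, since these values are at least $F(\delta z)\ge-C\rho^2$. Thus each line parallel to $\xi_-$ meets $\Sigma$ at most once, and $\Sigma$ is null by Fubini's theorem.

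Countably many of the open sets $\{\|r\|<\rho\}$ cover all non-synchronized pairs $(n^\star,\omega^\star)$ arising from $\mathcal Z$. If $(n(t),\omega(t))$ converges to such a pair, then at some integer time the state lies in the projection of one of the corresponding sets $\Sigma$. The flow maps are $\mathcal C^1$ diffeomorphisms onto their images, so preimages of null sets are null. These initial states therefore form a null set.

*Step 2: synchronized limits with zero spin.* Suppose that $n^\star$ is synchronized and $i\in\mathcal Q_0$. Now $H\ge0$, so $Q$ is positive definite. Fix $\beta>0$ and apply Proposition 7 with $\lambda<e^\beta$. By (18) and Lipschitz dependence between integer times, the difference of two trajectories starting in $\Sigma$ satisfies

$$\|\delta(t)\|\le Ce^{\beta t/2}\|\delta(0)\| .$$

Let $\Sigma'\subset\Sigma$ be the closed set of initial points for which $\|\omega_i(t)\|\le\rho'e^{-\beta t}$ for all $t\ge0$. By (2), $\dot p_i$ is a quadratic form in $\omega_i$. For two trajectories starting in $\Sigma'$, we thus have $|\delta\dot p_i|\le C\rho'e^{-\beta t}\|\delta(t)\|$ and $\delta p_i\to0$. Integration gives

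$$|\delta p_i(0)|\le C\rho'\|\delta(0)\|,$$

with $C$ independent of $\rho'$. Choose $\rho'<1/C$. Then two points of $\Sigma'$ cannot differ only in $p_i$, so $\Sigma'$ is null.

For each $i\in\mathcal Q$ and each $\beta\in\{1,\frac12,\frac13,\dots\}$, take a countable cover, as in Step 1, of the synchronized pairs with $p_i^\star=0$. By Proposition 4, a trajectory with such a limit converges exponentially, at a rate larger than one of these $\beta$. At some integer time it therefore lies in the projection of one of countably many sets $\Sigma'$. These initial states also form a null set.

*Step 3: stability and openness.* On the compact set $\{V\le V_0\}$, small $W$ implies small $\|v\|$. Forward invariance in iii) then follows from (11) and (12). By Proposition 1, $D$ has no critical value in $(0,\epsilon]$ when $\epsilon$ is small. Also, $U_i=\bar K_i$ at $\omega_i=0$. Hence $\mathcal Z\cap\{W\le\epsilon\}\subset\mathcal A$ for small $\epsilon$, which proves iii).

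A trajectory that approaches $\mathcal A$ enters an open set $\{V<V_0,\ W<\epsilon\}$ of this kind, and so do all nearby trajectories. The basin of $\mathcal A$ is therefore open. Its complement is null by Steps 1 and 2, and Proposition 4 gives exponential convergence. This proves ii). ∎

**Corollary 9.** Problem 1 is solved by real analytic control laws for every $\tau>0$. For their design, each agent needs its own degree and those of its neighbors. In addition, agents in $\mathcal P$ need a number $\Lambda_i\ge\Delta_i/2$, and agents in $\mathcal Q$ need $J_i$.

*Proof.* Choose

$$f_{ij}(s)=\frac{\tau s}{3\max(|\mathcal N_i|,|\mathcal N_j|)},\qquad k_i=\frac{\tau}{3}\,\frac{\psi_i}{\sqrt{1+\psi_i^2\|v_i\|^2}},$$

where $\psi_i=\sqrt{1+(3\Lambda_ia_i^T\omega_i/\tau)^2}$ for $i\in\mathcal P$, and $\psi_i=1$ otherwise. Then $\|e_i\|\le\tau/3$ and $\|k_iv_i\|\le\tau/3$. For $i\in\mathcal P$ we have $k_i(pa_i)=\sqrt{\tau^2/9+\Lambda_i^2p^2}$, so (7) holds. For $i\in\mathcal Q$ we have $\mu_i\ge1$ and

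$$\|\zeta_ip_i\,a_i\times J_i\omega_i\|\le2K_i\zeta_i\sqrt{\lambda_{\max}(J_i)/m_i}\le8\bar K_i\sqrt{\lambda_{\max}(J_i)/m_i}.$$

This is at most $\tau/3$ for all sufficiently small $\bar p_i$. The claim follows from Theorem 8. ∎

**Corollary 10.** Suppose that $\mathcal Q=\emptyset$ and that every agent in $\mathcal P$ is axisymmetric about $a_i$. Then Theorem 8 holds for the inertia-independent laws of [1], with any positive $\mathcal C^1$ function $\sigma$ and any $f_{ij}\in\mathcal F$.

*Proof.* Here $\Delta_i=0$ for all $i\in\mathcal P$, so (7) holds. ∎

The exceptional set in Theorem 8 is never empty, since every state with $\omega=0$ and $n_i=\pm\nu$ is an equilibrium.

## VII. Conclusions

Two arbitrarily small torques per agent suffice to synchronize arbitrary body axes from almost all initial states, on any static connected undirected graph. The feedback is static and needs no common frame, and the axes converge exponentially to a constant direction. For principal axes, the design rests on a spin-dependent damping condition whose constant is optimal. For other axes, it uses the agent's own inertia matrix and maintains a small spin. We do not know whether a static law that uses no inertia information can give the same almost global conclusion for non-principal axes.

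## Appendix A. Proof of Proposition 3

By (11), trajectories starting in a bounded neighborhood of $\mathcal K$ remain in a compact set. On that set, $|g_i(p_i)|\le C(\|y\|+h)$. Thus (9) gives

$$\|\dot y\|\le C(\|y\|+h),\qquad|\dot h|\le C\|v\|,$$

and (13) follows from Grönwall's inequality.

Suppose that (14) fails for every neighborhood and every constant. Then there is a sequence of trajectories, with initial states converging to a point of $\mathcal K$, such that

$$\varepsilon:=\|y(0)\|>0,\qquad\varepsilon\to0,\qquad\|v\|_{L^2(0,1)}+h(0)=o(\varepsilon).$$

These trajectories converge uniformly on $[0,1]$ to a trajectory in $\mathcal Z$, along which $\omega_i$ and $\mu_i$ are constant. By (13) and the bound on $\dot y$, the functions $y/\varepsilon$ are uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly to some $\hat y=(\hat v,\hat e,\hat q)$, with $\|\hat y(0)\|=1$ and $\hat v\equiv0$.

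Hence $v=o(\varepsilon)$ uniformly on $[0,1]$. By the last line of (9), $\hat q$ is constant, $h=o(\varepsilon)$, and $\omega_i(t)-\omega_i(0)=o(\varepsilon)$. Integrate the first line of (9) over $[0,t]$, divide by $\varepsilon$, and pass to the limit. Since $t$ is arbitrary,

$$\hat e_i\equiv0\quad(i\notin\mathcal Q_1),\qquad\hat e_i\equiv-g_i'(p_i^\star)\,\hat q_i\,b_i\quad(i\in\mathcal Q_1).$$

For $i\in\mathcal Q_1$, the vector $\hat e_i$ is thus constant. The same limit in the second line of (9) gives $p_i^\star a_i\times\hat e_i=0$. Since $p_i^\star\ne0$ and $\hat e_i\perp a_i$, we get $\hat e_i=0$. Finally, $g_i'(p_i^\star)b_i\ne0$ implies $\hat q_i=0$. So $\hat y\equiv0$, which contradicts $\|\hat y(0)\|=1$. ∎

## Appendix B. Proof of Proposition 7

The vector field is $\mathcal C^1$ and periodic in $\varphi$, and $\Phi(\varphi,0)=(\varphi+p^\star,0)$. Let $L(\varphi)$ be the derivative of $\Phi$ at $(\varphi,0)$, and write

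$$(\delta\varphi^+,z^+,u^+)=L(\varphi)(\delta\varphi,z,u).$$

Then $(z^+,u^+)$ does not depend on $\delta\varphi$, and

$$\|\delta\varphi^+-\delta\varphi\|\le C(\|z\|+\|u\|). \tag{19}$$

Here and below, the constants are uniform in $\varphi$.

*Linear estimates.* Consider the trajectory starting at $(\varphi,\varepsilon z,\varepsilon u)$, and let $\varepsilon\to0^+$. By differentiability of the flow, $v/\varepsilon$ converges uniformly on $[0,1]$ to a function $\hat v$. We have $h(0)=O(\varepsilon^2)$. By (5), $\|y(0)\|/\varepsilon$ tends to the norm of $(v,H\xi,q)$, where $(P\xi,v,q)=z$. This norm is comparable to $\|z\|$. Proposition 3, applied to the torus, therefore gives

$$c\|z\|\le\|\hat v\|_{L^2(0,1)}\le C\|z\|. \tag{20}$$

Since $\dot u=O(\|v\|)$ along trajectories, by (9), it follows that

$$\|u^+-u\|\le C\|z\|. \tag{21}$$

Expanding $D$ and (10) about the torus gives

$$W=W(x^\star)+F(z)-\tfrac32\sum_{\mathcal Q_0}m_ip_i^2+O(\|r\|^3).$$

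For $i\in\mathcal Q_0$, we have $p_i=O(\varepsilon)$ and, by (2), $\dot p_i=O(\varepsilon^2)$. The sum over $\mathcal Q_0$ thus changes by $O(\varepsilon^3)$ in unit time. Integrating (12) over $[0,1]$, dividing by $\varepsilon^2$ and using (20), we obtain

$$F(z^+)\le F(z)-c_0\|z\|^2 \tag{22}$$

for some $c_0>0$.

*Choice of weights.* For $\lambda>1$ close to $1$, (22) implies $F(z^+)\le\lambda F(z)-\frac{c_0}2\|z\|^2$. Put $\lambda'=(1+\lambda)/2$. By Young's inequality, (19) and (21) give

$$\|u^+\|^2\le\lambda'\|u\|^2+C_\lambda\|z\|^2,\qquad\|\delta\varphi^+\|^2\le\lambda'\|\delta\varphi\|^2+C_\lambda(\|z\|^2+\|u\|^2).$$

Choose $\epsilon_1$ with $\epsilon_1C_\lambda\le c_0/8$. Then choose $\epsilon_2\le\epsilon_1$ with $\epsilon_2C_\lambda\le\epsilon_1(\lambda-\lambda')/2$. Adding the three estimates with these weights yields, for some $c_1>0$,

$$Q(L(\varphi)\delta)\le\lambda Q(\delta)-c_1\|\delta\|^2. \tag{23}$$

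*Nonlinear estimate.* Let $\delta=x-\tilde x=(\delta\varphi,\delta r)$. By periodicity, the derivative of $\Phi$ is uniformly continuous near $r=0$. Moreover, $\partial_\varphi\Phi=(I,0)$ at every point with $r=0$. Hence, uniformly as $\rho\to0$,

$$\begin{aligned}
\Phi(\varphi,r)-\Phi(\varphi,\tilde r)&=L(\varphi)(0,\delta r)+o(1)\|\delta r\|,\\
\Phi(\varphi,\tilde r)-\Phi(\tilde\varphi,\tilde r)&=(\delta\varphi,0)+o(1)\|\delta\varphi\| .
\end{aligned}$$

The second estimate does not require $\delta\varphi$ to be small. Adding the two gives $\Phi(x)-\Phi(\tilde x)=L(\varphi)\delta+o(1)\|\delta\|$. For small $\rho$, the resulting error in $Q$ is absorbed by the last term of (23). This proves (18). ∎
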